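\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{myclaim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\arb}{\mathrm{arb}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\vjoin}{\texttt{join}\xspace}
\newcommand{\vhold}{\texttt{hold}\xspace}
\newcommand{\vraise}{\texttt{raise}\xspace}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On Distributed Estimation of the Distance to Triangle-Freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
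\maketitle

\begin{abstract}
Let $\tau$ be the least number of edges whose deletion leaves an unweighted graph triangle-free, that is, the size of its \emph{minimum triangle edge transversal}. Censor-Hillel and Khoury showed that computing $\tau$ exactly takes a near-quadratic number of rounds in the \congest model. They also gave a $3$-approximation in $\tilde O(\Delta)$ rounds, where the maximum degree $\Delta$ can be linear in the number of nodes $n$. Every multiplicative approximation has to tell $\tau=0$ from $\tau\ge1$, and so it has to solve triangle detection.

~\\We show that this is essentially the only obstacle to estimating $\tau$ within a factor of $3+o(1)$. If triangle detection can be solved in $r(n)$ rounds, then a randomized algorithm obtains such an estimate in $\tilde O(r(n))+n^{o(1)}$ rounds. In particular, $\tilde O(n^{1/3})$ rounds suffice. The estimate is a sum of numbers output by the nodes, and no transversal is produced. If an additive error of $\epsilon m$ is also allowed, where $m$ is the number of edges, then $\tilde O(\epsilon^{-1/2})+n^{o(1)}$ rounds suffice. With no additive error, $\tilde O(D)+n^{o(1)}$ rounds suffice on networks of diameter $D$ in which $\tau$ is at least the arboricity.

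~\\The proof combines two ingredients. One is a randomized covering process that can be evaluated at a random $1/\tau$ fraction of the triangles with subpolynomial delay and congestion. The other is a way of drawing these triangles with polylogarithmically many parallel batches of calls to a detection algorithm.
\end{abstract}

\section{Introduction}
Triangles are the most studied subgraphs in the \congest model~\cite{PelegBook}, in which the $n$ nodes of a graph $G$ exchange $O(\log n)$-bit messages over its $m$ edges in synchronous rounds. A network can decide whether it has a triangle in $\tilde O(n^{1/3})$ rounds~\cite{CPSZ21}. It can tell triangle-free graphs from those that are $\epsilon$-far from triangle-free in $O(1/\epsilon)$ rounds~\cite{CFSV19,Even17,FO17}. Both kinds of algorithms may reject because of a single triangle, so neither reveals \emph{how far} the graph is from being triangle-free.

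This distance, denoted $\tau=\tau(G)$, is the size of a \emph{minimum triangle edge transversal} (MTET), a smallest set of edges that meets every triangle. Its distributed study was initiated by Censor-Hillel and Khoury~\cite{CK24}. They proved that determining $\tau$ exactly takes $\Omega(n^2/\log^2n)$ rounds in \congest. They also gave a $3$-approximation that takes $O(\log n)$ rounds in the \local model, where messages are unbounded, and $O(\Delta\log n)$ rounds in \congest.

The factor $\Delta$ is the price of letting each edge learn about all of its triangles, and it leaves a wide gap between testing triangle-freeness and measuring the distance to it. Some price is unavoidable, because approximating $\tau$ within any factor solves triangle detection. In this paper we ask whether anything beyond that price has to be paid.

\subsection{Our Contribution}
We say that an algorithm computes a \emph{$c$-estimate} if each node $v$ outputs a number $z_v\ge0$ and $\tau\le\sum_v z_v\le c\tau$. This is the form in which a distributed $c$-approximate transversal reveals its size. All nodes can learn the sum in $O(D)$ further rounds, where $D$ is the diameter. Throughout, graphs are unweighted, $\tilde O$ hides factors polylogarithmic in $n$, and $n^{o(1)}$ stands for $n^{O(\log\log\log n/\log\log n)}$.

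Our main result is that computing a $(3+o(1))$-estimate is equivalent to triangle detection, up to a polylogarithmic factor and a subpolynomial additive term.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Suppose that triangle detection on $n$-node networks can be solved in $r(n)$ rounds in the \congest model, with success probability $2/3$. Then a $(3+o(1))$-estimate of $\tau$ can be computed with high probability in $\tilde O(r(n))+n^{o(1)}$ rounds. Conversely, computing a $c$-estimate for any finite $c$ solves triangle detection with no further rounds.
\end{restatable}

With the detection algorithm of~\cite{CPSZ21}, we get the following.

\begin{corollary}
A $(3+o(1))$-estimate of $\tau$ can be computed with high probability in $\tilde O(n^{1/3})$ rounds in the \congest model.
\end{corollary}

The detection algorithm is used as a black box, so any polynomial improvement to it carries over. This could not be achieved by listing the triangles, since listing takes $\tilde\Omega(n^{1/3})$ rounds~\cite{IG17,PRS21}. Theorem~\ref{thm:main} also limits what can be proved about hardness. A polynomial lower bound for any constant factor above $3$ would give one for triangle detection, and hence new circuit lower bounds~\cite{EFFKO22}.

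Detection is a bottleneck only when $\tau$ is small. With the additive error that is customary in property testing, we bypass it altogether.

\begin{restatable}{theorem}{thmAdditive}\label{thm:additive}
For every $0<\epsilon\le1$, which may depend on $n$, there is a \congest algorithm that runs in $\tilde O(\epsilon^{-1/2})+n^{o(1)}$ rounds, in which each node $v$ outputs $z_v\ge0$, and with high probability $\tau-\epsilon m\le\sum_vz_v\le(3+o(1))\tau$.
\end{restatable}

Summing the outputs gives a \emph{tolerant} tester in the sense of~\cite{PRR06}: for every constant $\eta>0$, the cases $\tau\le\epsilon m$ and $\tau\ge(3+\eta)\epsilon m$ can be told apart in $O(D)+\tilde O(\epsilon^{-1/2})+n^{o(1)}$ rounds. Our last result has no additive error, and it becomes faster as $\tau$ grows.

\begin{restatable}{theorem}{thmArb}\label{thm:arb}
There is a \congest algorithm in which, with high probability, all nodes learn a number between $\tau$ and $(3+o(1))\tau$ within $\tilde O\left(D+\arb/\max\{\tau,1\}\right)+n^{o(1)}$ rounds. Here $\arb=O(\min\{\Delta,\sqrt m\})$ is the arboricity of $G$. The nodes need not know $\tau$ or $\arb$.
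\end{restatable}

Our algorithms estimate the distance. Unlike those of~\cite{CK24}, they do not output a transversal and do not handle weights. We leave open whether a transversal can be found equally fast, and whether the factor $3$ can be lowered.

\subsection{Technical overview of the reduction}
The plan is to give each triangle $T$ a random value $y(T)$, at most polylogarithmic, such that the expected sum of all values is roughly between $\tau/3$ and $\tau$. The sum can then be estimated by keeping each triangle with probability about $1/\tau$ and computing $y(T)$ only for the kept ones. Simulating a covering algorithm around a few random samples is a classical method in sublinear algorithms~\cite{PR07,MR09}.

~\\\textbf{The Challenges.} Three things stand in the way of using this method in \congest.

~\\\underline{\textbf{Challenge 1:}} The simulation must be both frugal and parallel. An edge can lie in $\Theta(n)$ triangles. The simulations of~\cite{YYI12,KMNT20,Beh21} need a number of queries that is nearly linear in this degree, but they ask them one after another. A node can question all of its neighbors in a single round, so we can afford about $n$ queries, provided that they come in few batches.

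We therefore use a process with only $R=O(\log n/\log\log n)$ steps. It combines the bids of Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS19}, which grow by a super-constant factor $\alpha$ unless someone objects, with a random selection rule in the spirit of Pitt~\cite{Pitt85}. We simulate it by filtering candidates one step at a time, an idea of Kapralov, Mitrovi\'c, Norouzi-Fard and Tardos~\cite{KMNT20}. A loss of $O(\log\log n)$ per step now multiplies to $n^{o(1)}$. A loss of $\log n$ per step would multiply to a polynomial, so edges cannot take enough samples to make reliable decisions. In our process each decision depends on a single exponential-like variable, and the analysis absorbs the noise.

~\\\underline{\textbf{Challenge 2:}} The sample can contain many triangles, and their simulations share links. We bound the cost of simulating \emph{all} triangles by $\tau\cdot n^{o(1)}$, where one unit of cost lets us question every node about once. As in~\cite{YYI12,Beh21}, we count the calls that arrive at a decision. Their expected number is at most proportional to the total bid on the deciding edge, and the bids are paid for by an optimal transversal. A naive count loses an extra factor of $\alpha$ per step, which is again polynomial overall. We cancel this loss by letting an edge with a large total bid stop proportionally earlier.

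~\\\underline{\textbf{Challenge 3:}} We have to draw a nearly uniform $1/\tau$ fraction of the triangles, using an algorithm that returns one bit. We color the nodes randomly with elements of $\mathbb Z_K$, for $K$ slightly above $\tau$. The triangles with three distinct colors that sum to zero fall into about $K^2$ \emph{edge-disjoint} subgraphs, and detection can run in all of these at once. If each edge lies in $O(\tau)$ triangles, then there are $O(\tau^2)$ triangles in total. A typical sampled triangle is then alone in its subgraph, and binary search finds it. Edges that lie in more than $\tau$ triangles belong to every MTET, as in Buss's rule for vertex cover~\cite{BG93}. We find these edges with the same sampler, one scale at a time, and remove them at no loss.

\subsection{Related Work}
Distributed subgraph finding is surveyed in~\cite{CH22}. For triangle detection in \congest, Assadi and Sundaresan~\cite{AS25} proved a lower bound of $\Omega(\log\log n)$ rounds, which Danieli and Waizer~\cite{DW26} raised to $\Omega(\log n/\log\log n)$. These bounds apply to every $c$-estimate of $\tau$.

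Fischer, Gonen and Oshman~\cite{FGO17} test triangle-freeness in $O(1)$ rounds when $\epsilon\ge\min\{m^{-1/3},n/m\}$. Like the testers of~\cite{CFSV19,Even17,FO17}, theirs is not tolerant. Halld\'orsson, Nolin and Tonoyan~\cite{HNT22} quickly detect the edges that lie in $\Omega(\Delta)$ triangles.

In the centralized query model, Marko and Ron~\cite{MR09} approximate the distance to triangle-freeness in graphs of bounded degree. Levi and Meiri~\cite{LM26} give a tolerant tester with ratio close to $3$ that makes $\tilde O(\arb^3)$ queries for constant $\epsilon$ and average degree $\Omega(1)$. It is the closest analogue of Theorem~\ref{thm:additive}, and it relies on the sequential simulation of~\cite{YYI12}. Sampling triangles by coloring nodes is due to Pagh and Tsourakakis~\cite{PT12}. Centralized reductions from harder problems to their detection versions appear in~\cite{VW18,DL21}.

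For minimum vertex cover, which is also near-quadratic to solve exactly, Censor-Hillel~\cite{CH26} recently gave a $(1+\epsilon)$-approximation in $O(n\log n/\epsilon)$ rounds of \congest.

\section{A Locally Computable Estimator for MTET}\label{sec:estimator}
In this section we define the values $y(T)$, relate their sum to $\tau$, and show how to compute a few of them quickly. Here $H$ is any subgraph of the network in which each node knows its incident edges, and all triangles are triangles of $H$. We write $e\in T$ if $e$ is an edge of the triangle $T$.

\subsection{Preliminaries}
The network is connected. Nodes have distinct $O(\log n)$-bit identifiers and private randomness, and they know $n$, which we assume exceeds a suitable constant. \emph{With high probability} (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. In \emph{triangle detection}, some node should output ``yes'' if and only if there is a triangle.

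Let $\alpha$ be the smallest power of two that is at least $(\log n)^{1/4}$, and let $M$ be the smallest power of two that is at least $10\alpha\ln n$. We set
\[
k=\lceil\log_\alpha n\rceil,\qquad L=\alpha^3,\qquad R=k+3L,\qquad \delta=\alpha^{-2},\qquad \gamma=\frac{1+\ln R}{\alpha}.
\]
Then $R=O(\log n/\log\log n)$, $\log M=O(\log\log n)$ and $1/\alpha\le\gamma=o(1)$. Consequently, both
\[
\Gamma=7\cdot16^R\alpha^{3L+2}\qquad\text{and}\qquad \Lambda=6\,(2+\log M)^R
\]
are $n^{o(1)}$.

We use the random-shift clustering of Miller, Peng and Xu~\cite{MPX13}. See also~\cite{EN16} for its use in \congest.

\begin{myclaim}[\cite{MPX13}]\label{clm:mpx}
In $O(\alpha\log n)$ rounds of \congest, a graph with at most $n$ nodes can be partitioned into clusters, each with a rooted spanning tree of depth $O(\alpha\log n)$, such that every node is \emph{padded} with probability $1-O(1/\alpha)$. A node is padded if all of its neighbors are in its cluster.
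\end{myclaim}

\subsection{The Bidding Process}
The following process serves only as a definition. The network never runs it in full.

\begin{definition}[The bidding process]
In each step $t=1,\dots,R$, every triangle $T$ has a \emph{bid} $b_t(T)$, where $b_1(T)=\alpha^{-k}$. The \emph{load} of an edge $e$ is $\ell_t(e)=\sum_{T\ni e}b_t(T)$. For every step $t$, edge $e$ and node $w\notin e$, let $\xi_t(e,w)$ be an independent uniform number in $(0,1]$. If $e$ and $w$ form a triangle $T$, we also denote this number by $\xi_t(e,T)$. Let
\[
\theta_t(e)=\min\left\{\xi_t(e,T)/b_t(T):\ T\ni e,\ b_t(T)>0\right\},
\]
where $\min\emptyset=\infty$. In step $t$, the edge $e$ \emph{votes} \vjoin if $\theta_t(e)\le\delta$, \vhold if $\delta<\theta_t(e)\le1$, and \vraise otherwise. It is \emph{selected} if it votes \vjoin, or if it votes \vhold for the $L$-th time. The next bids are
\[
b_{t+1}(T)=\begin{cases}
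0&\text{if an edge of $T$ is selected in step $t$,}\\
\alpha\, b_t(T)&\text{if all three edges of $T$ vote \vraise in step $t$,}\\
b_t(T)&\text{otherwise.}
\end{cases}
\]
The \emph{value} of $T$ is $y(T)=\delta\sum_{t=1}^Rb_t(T)$, and $\mu(H)=\sum_T\E[y(T)]$.
\end{definition}

Let $\Xi_t$ denote the random numbers of steps $1,\dots,t$. The bids and loads of step $t$ are determined by $\Xi_{t-1}$. Since each triangle has three edges,
\begin{equation}\label{eq:totalload}
\sum_{t=1}^R\sum_e\E[\ell_t(e)]=3\mu(H)/\delta .
\end{equation}

\begin{myclaim}\label{clm:bids}
For $1\le t\le R+1$, if $b_t(T)>0$ then $\alpha^{t-R}\le b_t(T)\le\min\{1,\alpha^{t-k}\}$. In particular, $y(T)\le\delta R$, and the selected edges form a triangle edge transversal of $H$.
\end{myclaim}
\begin{proof}
A positive bid is a power of $\alpha$ and grows by at most a factor of $\alpha$ per step. If it equals $1$, then $\theta_t(e)\le1$ for each $e\in T$, so it does not grow. This gives the upper bound. If $b_t(T)>0$, then no edge of $T$ was selected before step $t$. Hence the bid grew in all but at most $3(L-1)$ of the first $t-1$ steps, which gives the lower bound. The two bounds are incompatible for $t=R+1$, so every triangle has a selected edge.
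\end{proof}

For $x\ge0$ we have $\Pr[\theta_t(e)>x\mid\Xi_{t-1}]=\prod_{T\ni e}\max\{0,1-x\,b_t(T)\}$, and therefore
\begin{equation}\label{eq:theta}
1-x\,\ell_t(e)\ \le\ \Pr[\theta_t(e)>x\mid\Xi_{t-1}]\ \le\ \exp(-x\,\ell_t(e)).
\end{equation}

\begin{myclaim}\label{clm:load}
Let $\ell^*(e)=\max_{t\le R}\ell_t(e)$. Then $\Pr[\ell^*(e)>\alpha x]\le R\exp(-x)$ for all $x\ge1$, and $\E[\ell^*(e)]\le\alpha(1+\ln R)$.
\end{myclaim}
\begin{proof}
The first load is at most $n\alpha^{-k}\le1$. The load of $e$ grows only when $e$ votes \vraise, and then by a factor of at most $\alpha$. So if $\ell^*(e)>\alpha x$, then $e$ voted \vraise in some step in which its load exceeded $x$. By~\eqref{eq:theta}, this has probability at most $\exp(-x)$ in each step. Integrating the tail bound from $x=\ln R$ gives the second statement.
\end{proof}

\begin{lemma}\label{lem:mu}
It holds that $\dfrac{\tau(H)}{3(1+1/\alpha)}\le\mu(H)\le(1+\gamma)\,\tau(H)$.
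\end{lemma}
\begin{proof}
The number of selected edges is at most the number of \vjoin votes plus $1/L$ times the number of \vhold votes. By~\eqref{eq:theta}, given $\Xi_{t-1}$, the edge $e$ casts these votes with probabilities at most $\delta\ell_t(e)$ and $\ell_t(e)$, respectively. By Claim~\ref{clm:bids} and~\eqref{eq:totalload},
\[
\tau(H)\le(\delta+1/L)\cdot3\mu(H)/\delta=3(1+1/\alpha)\mu(H).
\]

For the upper bound, fix an edge $e$. Let $x_t=\delta\ell_t(e)$, and let $J_t$ indicate that $e$ votes \vjoin in step $t$. After such a vote the load of $e$ is zero, so $\sum_tJ_t\le1$. By~\eqref{eq:theta},
\[
\E[x_t(1-J_t)\mid\Xi_{t-1}]\le x_t\exp(-x_t)\le1-\exp(-x_t)\le\E[J_t\mid\Xi_{t-1}].
\]
Thus $\sum_t\E[x_t(1-J_t)]\le1$. In addition, $\sum_tx_tJ_t\le\delta\ell^*(e)$, whose expectation is at most $\gamma$ by Claim~\ref{clm:load}. Hence $\sum_{T\ni e}\E[y(T)]=\sum_t\E[x_t]\le1+\gamma$. Summing over the edges of an MTET of $H$ counts every triangle at least once, which completes the proof.
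\end{proof}

\subsection{Evaluating the Process in the \congest Model}
The bid $b_{s+1}(T)$ is a function of the votes of the three edges of $T$ in steps $1,\dots,s$. We compute these votes on demand. The \emph{owner} of an edge is its endpoint with the smaller identifier.

~\\\textbf{The procedure $\Vote(e,t)$.} Let $e=\{u,v\}$, with owner $u$. The procedure is executed by $u$ when it is first called. Any later call receives the same answer, as soon as that answer is available.
\begin{enumerate}
\item Node $u$ draws $\xi_t(e,w)$ for each of its neighbors $w\ne v$ in $H$. It \emph{probes} each $w$ with $\xi_t(e,w)\le\alpha^{t-k}$, by asking whether $w$ is adjacent to $v$ in $H$. The triangles found in this way are the \emph{candidates}.
\item For $\lambda=1/M,2/M,4/M,\dots,1$, node $u$ runs the following \emph{phase}.
\begin{enumerate}
\item For all candidates $T$ in parallel, it goes over $s=1,\dots,t-1$. If $\xi_t(e,T)>\lambda\alpha^{t-s}b_s(T)$, it drops $T$ for the rest of the phase. Otherwise it calls $\Vote(f,s)$ in parallel for the three edges $f\in T$, and computes $b_{s+1}(T)$.
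\item A candidate that was not dropped is a \emph{hit} if $\xi_t(e,T)\le\lambda\, b_t(T)$. If there is a hit, then $u$ takes $\theta_t(e)$ to be the least ratio $\xi_t(e,T)/b_t(T)$ of a hit, returns the corresponding vote, and stops.
\end{enumerate}
\item If no phase has a hit, then $u$ returns \vraise.
\end{enumerate}
The numbers $\xi$ are never sent. The outcome depends only on how they compare to powers of two that are at least $1/\mathrm{poly}(n)$, so $O(\log n)$ random bits suffice for each.

~\\\textbf{The procedure $\Eval(T)$.} One node of $T$ goes over $s=1,\dots,R$. As long as $b_s(T)>0$, it calls $\Vote(f,s)$ in parallel for the three edges $f\in T$ and computes $b_{s+1}(T)$. It returns $y(T)$.

~\\Both procedures are correct, by induction on $t$. Indeed, $b_t(T)\le\alpha^{t-k}$ and $b_t(T)\le\alpha^{t-s}b_s(T)$, so the hits of a phase are exactly the triangles $T\ni e$ with $\xi_t(e,T)\le\lambda b_t(T)$. If there is a hit, then the triangle attaining $\theta_t(e)$ is one of them.

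It follows that the last phase of $\Vote(e,t)$ is the first one with $\lambda\ge\theta_t(e)$, or the one with $\lambda=1$ if $\theta_t(e)>1$. We denote its parameter by $\lambda_t(e)$, whether or not the procedure is called. Then
\begin{equation}\label{eq:lambda}
\lambda_t(e)\le\min\{1,\ 1/M+2\theta_t(e)\},
\end{equation}
and $\Vote(e,t)$ calls $\Vote(f,s)$ on behalf of a candidate $T$ only if
\begin{equation}\label{eq:call}
\xi_t(e,T)\le\lambda_t(e)\,\alpha^{t-s}b_s(T).
\end{equation}
The purpose of the phases is to make this event unlikely when $e$ has a large load.

\begin{myclaim}\label{clm:call}
Let $s<t$ and $e\in T$. Let $I(e,t,T,s)$ indicate that~\eqref{eq:call} holds and $\ell_t(e)\le M$. Then
\[
\ell_t(e)\cdot\E[I(e,t,T,s)\mid\Xi_{t-1}]\le5\,\alpha^{t-s}b_s(T).
\]
\end{myclaim}
\begin{proof}
Fix $\Xi_{t-1}$. This fixes $\ell=\ell_t(e)$ and $\beta=\alpha^{t-s}b_s(T)$. If $\ell>M$, the left side is zero. If $\ell\le2$, it is at most $2\beta$, since $\lambda_t(e)\le1$.

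Suppose that $2<\ell\le M$. Define $\theta'$ like $\theta_t(e)$, but omit $T$ from the minimum. Then $\theta'\ge\theta_t(e)$, and $\theta'$ is independent of $\xi_t(e,T)$. Since $b_t(T)\le1$, the argument for~\eqref{eq:theta} gives $\Pr[\theta'>x]\le\exp(-x(\ell-1))$, so $\E[\theta']\le1/(\ell-1)\le2/\ell$. By~\eqref{eq:lambda}, the probability of~\eqref{eq:call} is at most $\beta\,(1/M+2\E[\theta'])\le5\beta/\ell$.
\end{proof}

We define the \emph{cost} of an execution of $\Vote(e,t)$ to be $\alpha^{t-k}$. This bounds the probability that the execution probes any given node. Let $\cost(T)$ be the total cost of the executions that are started, directly or recursively, when $\Eval(T)$ is run on its own.

\begin{lemma}\label{lem:cost}
It holds that $\sum_T\E[\cost(T)]\le\Gamma\cdot\tau(H)$.
\end{lemma}
\begin{proof}
By linearity of expectation, we may run $\Eval(T)$ separately for each triangle, using the same numbers $\xi$ in all runs. Define, for $s=R,R-1,\dots,1$,
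\begin{equation}\label{eq:X}
X(f,s)=\left|\{T\ni f:\ b_s(T)>0\}\right|+\sum_{t=s+1}^R\ \sum_{T\ni f}\ \sum_{e\in T}I(e,t,T,s)\,X(e,t).
\end{equation}
Let $\mathcal E$ be the event that no load ever exceeds $M$. Under $\mathcal E$, at most $X(f,s)$ of the runs execute $\Vote(f,s)$. This follows by downward induction on $s$. The first term counts the runs in which $\Eval$ calls $\Vote(f,s)$ directly, and the second term covers the runs in which some $\Vote(e,t)$ calls it on behalf of some $T$.

Let $q_s=(16\alpha)^{R-s}$. We prove by downward induction on $s$ that
\begin{equation}\label{eq:ind}
\E[X(f,s)\mid\Xi_s]\le q_s\,\ell_s(f).
\end{equation}
By Claim~\ref{clm:bids}, the first term of~\eqref{eq:X} is at most $\alpha^{R-s}\ell_s(f)$. The indicator $I=I(e,t,T,s)$ is determined by $\Xi_t$, and $\ell_t(e)$ is determined by $\Xi_{t-1}$. So the induction hypothesis and Claim~\ref{clm:call} give
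\[
\E[I\cdot X(e,t)\mid\Xi_{t-1}]\le q_t\,\ell_t(e)\,\E[I\mid\Xi_{t-1}]\le5q_t\,\alpha^{t-s}b_s(T).
\]
The right side is determined by $\Xi_s$, and $s\le t-1$, so the same bound holds given $\Xi_s$. Summing over the three edges $e\in T$, over $T\ni f$ and over $t$, we get
\[
\E[X(f,s)\mid\Xi_s]\le\alpha^{R-s}\ell_s(f)\Big(1+15\sum_{t=s+1}^R16^{R-t}\Big)=q_s\,\ell_s(f),
\]
which is~\eqref{eq:ind}.

Now $\alpha^{s-k}q_s\le16^R\alpha^{3L}$. Using~\eqref{eq:totalload}, and the bound $\mu(H)\le2\tau(H)$ from Lemma~\ref{lem:mu},
\[
\sum_T\E[\cost(T)\,\mathbf 1_{\mathcal E}]\le\sum_{f,s}\alpha^{s-k}\,\E[X(f,s)]\le16^R\alpha^{3L}\cdot\frac{3\mu(H)}{\delta}\le6\cdot16^R\alpha^{3L+2}\,\tau(H).
\]
By Claim~\ref{clm:load}, the event $\mathcal E$ fails with probability at most $n^2R\cdot n^{-10}\le n^{-7}$. We always have $\cost(T)\le n^2R\alpha^{3L}\le n^3$, and $H$ has at most $n\tau(H)$ triangles. So the failure of $\mathcal E$ contributes at most $\tau(H)$ to the sum.
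\end{proof}

Next, we turn the bound on the cost into a bound on the number of rounds.

\begin{lemma}\label{lem:run}
Let $\cS$ be a set of edge-disjoint triangles of $H$, each known to its nodes, and let $B\ge1$ be known to all nodes. Run $\Eval(T)$ for all $T\in\cS$ concurrently, each with its own independent copy of the process. The runs can be completed in $O((B+\log n)\Lambda)$ rounds of \congest, except with probability at most $\sum_{T\in\cS}\E[\cost(T)]/B+n^{-3}$.
\end{lemma}
\begin{proof}
First suppose that messages are unbounded. When the owner $u$ of $e=\{u,v\}$ makes a call on behalf of a candidate with third node $w$, the recipient is $u$, $w$ or $v$. We send the call and its answer along a prefix of the path $u,w,v$. The direct calls of $\Eval(T)$ use the edges of $T$. Each message names its copy, its caller and its recipient, which takes $O(\log n)$ bits.

\underline{Delay:} Let $d_t$ be the longest possible duration of an execution of $\Vote(\cdot,t)$. A call to $\Vote(\cdot,s)$ is answered within $d_s+4$ rounds, whether it starts an execution or finds one that has already started. Let $A_t=\sum_{s\le t}(d_s+4)$, with $A_0=0$. There are $1+\log M$ phases, so $d_t\le2+(1+\log M)A_{t-1}$. Hence $A_t\le(2+\log M)A_{t-1}+6$, and every run ends within $A_R\le\Lambda$ rounds.

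\underline{Congestion:} Let $N(w)$ be the number of executions, over all copies, that probe $w$. Every message due to an execution of $\Vote$ concerns one probed node $w$ and travels only on links incident to $w$. For each execution and each such $w$, there are $O(1)$ messages in transit at any time. Since the triangles of $\cS$ are edge-disjoint, a link $\{w,w'\}$ carries $O(1+N(w)+N(w'))$ messages per round.

Fix $w$, and order the executions by their starting times, breaking ties by name. Let $c_i$ be the cost of the $i$-th execution, and let $P_i$ indicate that it probes $w$. Both are zero if there is no $i$-th execution. The numbers drawn by the previous executions determine which execution is the $i$-th, and its own numbers are fresh. So, given the past, $\E[\exp(P_i)]\le1+2c_i\le\exp(2c_i)$. Therefore $\E[\exp(N(w)-2\sum_ic_i)]\le1$. By Markov's inequality and a union bound, $N(w)\le2\sum_ic_i+4\ln n$ for all $w$, except with probability $n^{-3}$.

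Finally, $\sum_ic_i=\sum_{T\in\cS}\cost(T)$, which exceeds $B$ with probability at most $\sum_{T\in\cS}\E[\cost(T)]/B$. Outside these two events, each round can be simulated by $O(B+\log n)$ rounds of \congest. If a link overflows, we discard the excess messages, and unfinished runs return $0$.
\end{proof}

\section{Reducing Estimation to Triangle Detection}\label{sec:reduction}
In this section we prove our main theorem.

\thmMain*

\subsection{Sampling Triangles}
Throughout, $g$ is a power of two with $1\le g\le2n^2$, which serves as a guess for $\tau$, and $K=\alpha g$.

\begin{definition}[A $g$-sampler]
A graph $H$ is \emph{$g$-bounded} if $\tau(H)\le g$ and each of its edges lies in at most $8g$ of its triangles. A \emph{$g$-sampler} is an algorithm that, given a $g$-bounded subgraph $H$ of the network, outputs a set $\cS$ of edge-disjoint triangles of $H$, each known to its nodes, such that all triangles $T\ne T'$ of $H$ satisfy
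\[
\frac{1-O(1/\alpha)}{K}\le\Pr[T\in\cS]\le\frac1K\qquad\text{and}\qquad\Pr[T,T'\in\cS]\le\frac1{K^2}.
\]
\end{definition}

\begin{lemma}\label{lem:sampler}
If triangle detection on $n$-node networks can be solved in $r(n)\ge1$ rounds, then there is a $g$-sampler that takes $\tilde O(r(n))$ rounds on every network with at most $n$ nodes.
\end{lemma}
\begin{proof}
Each node picks a uniform color in $\mathbb Z_K$ and sends it to its neighbors. For each set $Q\subseteq\mathbb Z_K$ of three distinct colors with sum zero, let $H_Q$ consist of the edges of $H$ whose endpoints have two different colors from $Q$. Two colors of $Q$ determine the third, so the graphs $H_Q$ are edge-disjoint. We can therefore work in all of them in parallel, each over its own edges.

We apply Claim~\ref{clm:mpx} to each $H_Q$. Clusters with more than $n/2$ nodes do nothing. Every other cluster $C$ looks for one triangle by means of the following test.

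\underline{Testing a subset:} Given $U\subseteq C$, we decide whether $H_Q[U]$ has a triangle. Take $H_Q[U]$ and a disjoint copy of the spanning tree of $C$, and join each node of $U$ to its copy. Attach leaves to the copy of the root until there are exactly $n$ nodes. This virtual network is connected, and its triangles are those of $H_Q[U]$. The cluster numbers the virtual nodes using its tree, and then simulates the virtual network with constant overhead, with the root simulating the added leaves. It runs the detection algorithm $O(\log n)$ times, collects the result of each run over the tree, and takes the majority. The test takes $\tilde O(r(n))$ rounds and is correct w.h.p.

\underline{Finding a triangle:} Let $C_{\le x}$ be the nodes of $C$ with identifiers at most $x$. For $i=1,2,3$, the root uses binary search to find the least $x_i$ for which $C_{\le x_i}\cup\{x_1,\dots,x_{i-1}\}$ spans a triangle of $H_Q$. It announces $x_1,x_2,x_3$. These nodes check that they form a triangle of $H_Q[C]$, and if they do, it is added to $\cS$. This takes $O(\log n)$ tests. If $H_Q[C]$ has exactly one triangle and the tests are correct, then that triangle is found.

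Each cluster contributes at most one triangle, so the triangles of $\cS$ are edge-disjoint. A triangle can be in $\cS$ only if its colors sum to zero, which has probability $1/K$. For $T\neq T'$ these two events are independent, because $T'$ has a node outside $T$. This proves both upper bounds.

For the lower bound, fix $T$. Among the $K^2$ ordered triples of colors with sum zero, at most $3K$ have a repeated color. So with probability at least $(1-3/K)/K$, the triangle $T$ lies in some $H_Q$. Condition on such colors for its nodes. Then $T\in\cS$ unless one of the following occurs.
\begin{enumerate}
\item $H_Q$ has another triangle. At most $24g$ triangles share an edge with $T$, and each lies in $H_Q$ with probability $1/K$. Any other triangle has at least two nodes outside $T$, so it lies in $H_Q$ with probability at most $9/K^2$. Since $H$ has at most $8g\cdot\tau(H)\le8g^2$ triangles, this event has probability at most $24/\alpha+72/\alpha^2$.
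\item More than $n/2$ nodes have colors in $Q$. The expected number of such nodes is at most $3+3n/K$, so this has probability at most $6/n+6/K$.
\item A fixed node of $T$ is not padded in the clustering of $H_Q$.
\item A test in the cluster of that node errs.
\end{enumerate}
Each of the four events has probability $O(1/\alpha)$.
\end{proof}

\subsection{Estimation over a Spanning Tree}
We use the sampler in two ways. The first is to estimate $\tau(H)$ with an additive error that is small compared to $g$. In the next two claims, the network has at most $n$ nodes and a rooted spanning tree of depth $h$, and a $g$-sampler takes $\sigma$ rounds.

\begin{myclaim}\label{clm:estimate}
There is a fixed $\rho=O(\gamma)$ for which the following holds. If $H$ is $g$-bounded, then in $\tilde O(h+\sigma)+n^{o(1)}$ rounds all nodes can learn a number $Y$ that w.h.p.\ satisfies $\tau(H)-\rho g\le Y\le3\tau(H)+\rho g$.
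\end{myclaim}
\begin{proof}
Write $\mu=\mu(H)$, and note that $\mu\le2g$ by Lemma~\ref{lem:mu}. A \emph{trial} draws $\cS$ and sets $Z=K\sum_{T\in\cS}y(T)$, where each $y(T)$ comes from a fresh copy of the process. By the definition of a sampler, $|\E[Z]-\mu|=O(g/\alpha)$. Since $y(T)\le\delta R$, we also have
\[
\E[Z^2]\le K\delta R\,\mu+\mu^2\le2Rg^2/\alpha+4g^2\le Rg^2.
\]
By Chebyshev's inequality, the average of $N=10\alpha^2R$ independent trials is within $g/\alpha$ of $\E[Z]$ with probability at least $9/10$.

We compute the values in each trial by Lemma~\ref{lem:run}, with $B=20N\Gamma$, in $n^{o(1)}$ rounds. Averaging over $\cS$ and using Lemma~\ref{lem:cost}, this computation fails with probability at most
\[
\frac{\Gamma\tau(H)}{KB}+n^{-3}\le\frac1{20N}+n^{-3}\le\frac1{10N}.
\]
The root obtains each $Z$ by summing over the tree. So with probability at least $4/5$, the average that it computes is within $O(g/\alpha)$ of $\mu$. We let $Y$ be three times the median of $O(\log n)$ independent averages. Then $|Y-3\mu|=O(g/\alpha)$ w.h.p. By Lemma~\ref{lem:mu}, $\tau(H)-g/\alpha\le3\mu\le3\tau(H)+3\gamma g$, and the claim follows.
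\end{proof}

The second use of the sampler is to prepare the graph for the next guess.

\begin{myclaim}\label{clm:heavy}
If $H$ is $g$-bounded, then in $\tilde O(\sigma)$ rounds the nodes can mark a set $F'$ of edges such that w.h.p.\ $\tau(H)=|F'|+\tau(H-F')$, and every edge of $H-F'$ lies in at most $4g$ triangles.
\end{myclaim}
\begin{proof}
Run the sampler $N'=\Theta(\alpha\log n)$ times. Mark an edge if it belongs to a triangle of $\cS$ in at least $2N'/\alpha$ of the runs. The triangles of $\cS$ are edge-disjoint, so the probability that $e$ belongs to one of them is $\sum_{T\ni e}\Pr[T\in\cS]$. This is at most $1/\alpha$ if $e$ lies in at most $g$ triangles, and at least $3/\alpha$ if it lies in more than $4g$. By Chernoff bounds, w.h.p.\ no edge of the first kind is marked and every edge of the second kind is marked.

Two triangles that contain $e$ have no other common edge. So a transversal that avoids a marked edge has more than $g\ge\tau(H)$ edges, and $F'$ is contained in every MTET of $H$. Deleting $F'$ from an MTET of $H$ gives a transversal of $H-F'$, and adding $F'$ to an MTET of $H-F'$ gives a transversal of $H$. This proves the equality.
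\end{proof}

\begin{lemma}\label{lem:core}
Let $G$ be a network with at most $n$ nodes and a rooted spanning tree of depth $h$, and let $g_{\min}\ge1$ be known to its nodes. Suppose that for each $g$ there is a $g$-sampler that takes $\sigma(g)$ rounds, where $\sigma$ is a known non-increasing function on $[1,\infty)$. Then w.h.p., within
\[
\tilde O\big(h+\sigma(\max\{\tau(G),g_{\min}\})\big)+n^{o(1)}
\]
rounds, all nodes learn a number $\hat\tau$ such that either $\tau(G)\le\hat\tau\le(3+30\rho)\tau(G)$, or $\hat\tau=0$ and $\tau(G)<g_{\min}$.
\end{lemma}
\begin{proof}
Write $\tau=\tau(G)$. The algorithm maintains a guess $g$ and a set $F$ of removed edges, and it works on $H=G-F$. Initially $F=\emptyset$, and $g$ is the smallest power of two that is at least $n^2$. It repeats the following.
\begin{enumerate}
\item If $g<g_{\min}$, output $\hat\tau=0$ and stop.
\item Compute $Y$ by Claim~\ref{clm:estimate}, and compute $|F|$ over the tree. If $|F|+Y\ge g/4$, output $\hat\tau=|F|+Y+\rho g$ and stop.
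\item Add the set $F'$ of Claim~\ref{clm:heavy} to $F$, and halve $g$.
\end{enumerate}
We show that w.h.p.\ every iteration starts with the following invariant: $\tau\le g$, $\tau=|F|+\tau(H)$, and every edge of $H$ lies in at most $8g$ triangles of $H$. This holds initially. It implies that $H$ is $g$-bounded, so both claims apply, and in Step~2 we get
\begin{equation}\label{eq:FY}
\tau-\rho g\le|F|+Y\le3\tau+\rho g.
\end{equation}
If the algorithm continues, then $\tau<g/4+\rho g\le g/2$, and Claim~\ref{clm:heavy} gives the rest of the invariant for $g/2$.

If the algorithm stops in Step~1, then $\tau\le g<g_{\min}$. If it stops in Step~2, then $3\tau\ge g/4-\rho g\ge g/5$, so~\eqref{eq:FY} gives $\tau\le\hat\tau\le3\tau+2\rho g\le(3+30\rho)\tau$. There are $O(\log n)$ iterations, and the sampler is used only with $g\ge\max\{\tau,g_{\min}\}$. This gives the round complexity.
\end{proof}

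\subsection{Removing the Dependence on the Diameter}
It remains to show that splitting the network into shallow clusters hardly changes $\tau$.

\begin{myclaim}\label{clm:split}
Let $\mathcal P_1,\dots,\mathcal P_p$ be independent clusterings of $G$ given by Claim~\ref{clm:mpx}, where $p=\Theta(\alpha^2\log n)$. Let $\bar\tau=\frac1p\sum_{i}\sum_{C\in\mathcal P_i}\tau(G[C])$. There is a fixed $\kappa=1+O(1/\alpha)$ such that w.h.p.\ $\tau(G)/\kappa\le\bar\tau\le\tau(G)$.
\end{myclaim}
\begin{proof}
Fix an MTET $S$ of $G$, and let $\tau_i=\sum_{C\in\mathcal P_i}\tau(G[C])$. The edges of $S$ inside $C$ form a transversal of $G[C]$, so $0\le\tau_i\le|S|$. Let $S_i$ be the set of edges of $S$ that have no padded endpoint in $\mathcal P_i$. A triangle with a padded node lies inside a cluster, and every other triangle has an edge in $S_i$. Hence $|S|\le\tau_i+|S_i|$, and $\E[\tau_i]\ge(1-O(1/\alpha))|S|$. Hoeffding's inequality completes the proof.
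\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compute the clusterings of Claim~\ref{clm:split} one after another. In each of them, all clusters $C$ run Lemma~\ref{lem:core} in parallel on $G[C]$, with $g_{\min}=1$ and the sampler of Lemma~\ref{lem:sampler}. Since $p$ and the depths of the trees are polylogarithmic, this takes $\tilde O(r(n))+n^{o(1)}$ rounds.

The inequality $\tau(G[C])<1$ means that $\tau(G[C])=0$. So w.h.p.\ every cluster obtains a number $\hat\tau_C$ with $\tau(G[C])\le\hat\tau_C\le(3+30\rho)\tau(G[C])$. Each node starts with the output $0$, and the root of each cluster $C$ adds $\kappa\hat\tau_C/p$ to its output. By Claim~\ref{clm:split}, w.h.p.
\[
\tau\le\kappa\bar\tau\le\sum_vz_v\le\kappa(3+30\rho)\bar\tau\le(3+O(\gamma))\tau.
\]
For the converse, let a node output ``yes'' when $z_v>0$. In a $c$-estimate, some node does so if and only if $\tau>0$.
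\end{proof}

\section{Faster Estimation without Triangle Detection}\label{sec:faster}
When $g$ is large, the graphs $H_Q$ are so sparse that their nodes can simply exchange adjacency lists. This gives a second sampler, which needs no detection algorithm.

\begin{lemma}\label{lem:sparse}
Let $G$ be a network with at most $n$ nodes, arboricity $\arb$, and a rooted spanning tree of depth $h$. After $O(h+\log^2n)$ rounds of preprocessing, there is a $g$-sampler that takes $\tilde O(1+\arb/g)$ rounds, for every $g$.
\end{lemma}
\begin{proof}
We first orient $G$ by the peeling method of Barenboim and Elkin~\cite{BE10}. For $i=0,\dots,\lceil\log n\rceil$, repeat the following $\lceil\log n\rceil+1$ times: each remaining node with at most $2^i$ remaining neighbors leaves and orients its remaining edges outwards, with ties broken by identifiers. Every subgraph has average degree at most $2\arb$. So once $2^i\ge\min\{4\arb,n\}$, at least half of the remaining nodes leave in each repetition. Hence the largest out-degree $d$ is $O(\arb)$. All nodes learn $d$ over the tree.

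We now run the sampler of Lemma~\ref{lem:sampler} with a different test. To decide whether $H_Q[U]$ has a triangle, each node of $U$ sends the list of its out-neighbors in $H_Q[U]$ to its neighbors in $H_Q[U]$. If $u,v,w$ form a triangle and $\{u,w\}$ is oriented towards $w$, then $v$ finds its neighbor $w$ in the list of $u$. The result is collected over the tree of the cluster.

By a Chernoff bound, except with probability $n^{-4}$, every node has $O(d/K+\log n)$ out-neighbors of each color. We allot $O(d/K+\log n)$ rounds to sending the lists. Then all tests are correct except with probability $n^{-4}=O(1/(\alpha K))$, so the analysis of Lemma~\ref{lem:sampler} still applies.
\end{proof}

\thmAdditive*

\begin{proof}
We follow the proof of Theorem~\ref{thm:main}, with two changes. Each cluster $C$ uses the sampler of Lemma~\ref{lem:sparse} for the network $G[C]$. It also counts the number $m_C$ of edges of $G[C]$, and sets $g_{\min}=\max\{1,\epsilon m_C/2\}$.

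The arboricity of $G[C]$ is $O(\sqrt{m_C})$, and $g_{\min}\ge\sqrt{\epsilon m_C/2}$. So each use of the sampler takes $\tilde O(\epsilon^{-1/2})$ rounds, which gives the round complexity. By Lemma~\ref{lem:core}, w.h.p.\ every cluster satisfies
\[
\tau(G[C])-\epsilon m_C/2\le\hat\tau_C\le(3+30\rho)\tau(G[C]).
\]
In each clustering $\sum_Cm_C\le m$, and $\kappa\le2$. So Claim~\ref{clm:split} gives $\tau-\epsilon m\le\sum_vz_v\le(3+O(\gamma))\tau$ w.h.p.
\end{proof}

\thmArb*

\begin{proof}
Build a BFS tree of $G$ in $O(D)$ rounds. Apply Lemma~\ref{lem:core} to the whole network, with $g_{\min}=1$ and the sampler of Lemma~\ref{lem:sparse}.
\end{proof}

\end{document}
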